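# SHARP BOUNDS ON THE DRIFT OF SQUARE-ROOT WEIGHTED CENTRAL PATHS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along several standard weighted central paths in semidefinite programming, the eigenvalues of $XS/\mu$ are constant. Along the path defined by $X^{1/2}S^{1/2}+S^{1/2}X^{1/2}=2\sqrt\mu\,W$ they move, and we determine how far. Suppose that the matrices have order $n$ and that these eigenvalues lie in $[e^{-r},e^r]$ at the starting point. For large $n$ and $r\log n\le\pi^2/2$, their worst-case deviation from $1$ along the path is of order $r+r^4\log^6n$. If $r\log^{3/2}n\to a<\infty$, the worst-case largest eigenvalue tends to $1+a^4/(36\pi^6)$. For strictly complementary problems with independent constraints, we also show that the path is unique and analytic in $\sqrt\mu$ when $r\le c/\log n$, for an absolute constant $c>0$. The order $1/\log n$ cannot be improved.

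*Mathematics Subject Classification.* 90C51, 90C22, 15A45.

*Key words and phrases.* Semidefinite programming; weighted central path; analyticity; triangular truncation.

## 1. Introduction

Let $C,A^1,\dots,A^m$ be real symmetric $n\times n$ matrices and let $b\in R^m$. They define the semidefinite program

$$\text{minimize } C\bullet X\quad\text{subject to } A^i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

and its dual

$$\text{maximize } b^Ty\quad\text{subject to } \sum_{i=1}^m y_iA^i+S=C,\quad S\succeq0.\tag{2}$$

We study the solutions, for $0<\mu\le1$, of the system

$$A^i\bullet X=b_i+\mu\triangle b_i\ \ (i=1,\dots,m),\qquad X\succ0,\tag{3}$$

$$\sum_{i=1}^m y_iA^i+S=C+\mu\triangle C,\qquad S\succ0,\tag{4}$$

$$\Phi(X,S):=\tfrac12\big(X^{1/2}S^{1/2}+S^{1/2}X^{1/2}\big)=\sqrt\mu\,W.\tag{5}$$

The parameters are determined by a starting point $(X^0,y^0,S^0)$ with $X^0,S^0\succ0$, which is required to solve the system at $\mu=1$:

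$$\triangle b_i=A^i\bullet X^0-b_i,\qquad \triangle C=\sum_{i=1}^m y_i^0A^i+S^0-C,\qquad W=\Phi(X^0,S^0).\tag{6}$$

Any other initial value of $\mu$ is reduced to $1$ by rescaling $C$, $y$ and $S$.

The existence of weighted paths for $\Phi$ and for other symmetrizations of $XS$ was proved by Monteiro and Zanjácomo [10]. Under strict complementarity, the central path is analytic in $\mu$ at $\mu=0$ [3], and so are the weighted paths of the map $XS+SX$ [8, 12]. For suitable weights, the paths of the maps $X^{1/2}SX^{1/2}$ and $L_X^TSL_X$ are analytic in $\sqrt\mu$ [7, 4]. Here $X=L_XL_X^T$ and $S=U_SU_S^T$ denote the lower and upper Cholesky factorizations. The recent paper [9] treats the map $XS+SX$ without strict complementarity.

The closest earlier work is that of Trnovská [14]. It proves analyticity in $\sqrt\mu$ for $\Phi$ and for its Cholesky counterpart $(U_S^TL_X+L_X^TU_S)/2$, and gives the same asymptotic estimates for both paths. Its proofs use weights with $\|W-\nu I\|_F<\nu/(3\sqrt2)$ for some $\nu>0$, and the starting point is chosen to fit the weight.

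We ask how far these results extend when the starting point is given. Call a pair $(X^0,S^0)$, or the corresponding starting point, *$r$-centered* if all eigenvalues of $X^0S^0$ lie in $[e^{-r},e^r]$. This is the usual spectral-norm neighborhood of the central path, written on a logarithmic scale. Diagonal examples show that the hypothesis of [14] covers all $r$-centered points only if $r=O(n^{-1/2})$.

For the Cholesky counterpart, a path never leaves the neighborhood in which it starts. Indeed, the triangular matrix $U_S^TL_X/\sqrt\mu$ is determined by its symmetric part $W$, and its squared singular values are the eigenvalues of $XS/\mu$. These eigenvalues are also constant for the maps $X^{1/2}SX^{1/2}$ and $L_X^TSL_X$.

Our aim is to show that $\Phi$ behaves differently, and to measure the difference. For strictly complementary problems with independent constraints and large $n$, there are three critical radii.

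* All paths from $r$-centered points stay $O(r)$-centered if $r=O(\log^{-2}n)$. This fails if $r\log^2n\to\infty$ while $r\log n\le\pi^2/2$.
* All such paths stay in a neighborhood of radius independent of $n$ if and only if $r=O(\log^{-3/2}n)$.
* All such paths reach the optimal set, and are analytic there in $\sqrt\mu$, if $r\le c/\log n$. If $r\log n$ exceeds $\pi^2/2$ by a fixed amount, the system (3)–(5) may have no solution for small $\mu$.

The first two statements follow from the asymptotic formulas of Theorem 3.1, which is the main result. The third is contained in Theorem 4.1. All the examples that show sharpness have strictly feasible starting points.

The logarithms have a classical source. The skew part of a matrix with real eigenvalues can exceed its symmetric part in norm by a factor of order $\log n$, and by no more; see Gohberg and Krein [2], Kahan [6] and Pokrzywa [11]. Along a weighted path this effect can occur twice. At the start, $X^{1/2}S^{1/2}$ can be close to a rotation with angles of order $r\log n$, so that $W$ differs from $I$ by order $r^2\log^2n$. The eigenvectors of $X$ then turn while $W$ stays fixed, which can create a skew part of order $r^2\log^3n$. To show that the two losses combine, and to find the constant, we control the whole spectrum of $W$.

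### 1.1. Notation

We write $S^n$ for the space of real symmetric matrices of order $n$, and $A\bullet B=\operatorname{tr}(A^TB)$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Real eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order. The eigenvalues of a weight matrix are an exception: they are denoted $w_1\le w_2\le\cdots$. We put $\operatorname{sym}T=(T+T^T)/2$ and $\operatorname{skew}T=(T-T^T)/2$.

The constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $n$, $r$ or the data. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Logarithms are natural, and $n\ge2$.

## 2. Preliminaries

### 2.1. Assumptions

All problems in this paper satisfy the following two assumptions.

**Assumption (A1):** $A^1,\dots,A^m$ are linearly independent.

**Assumption (A2):** The pair (1), (2) has a feasible triple $(X^*,y^*,S^*)$ with $X^*S^*=0$ and $X^*+S^*\succ0$.

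Given $n$ and $r>0$, put

$$L=\log n,\qquad \theta=\frac{rL}{\pi},\qquad \theta_j=\frac r\pi\log\frac nj\ \ (1\le j\le n),\qquad h=\frac L\pi\Big(1-\frac{\sin\theta}{\theta}\Big).\tag{7}$$

Whenever these symbols are used, we assume $\theta\le\pi$. Then $r=O(\theta)=O(1)$ and $h\asymp L\theta^2$. Comparing a decreasing sum with its integral gives

$$\sum_{j=1}^n\frac{1-\cos\theta_j}{\pi j}=\frac1\pi\int_0^L\Big(1-\cos\frac{rs}{\pi}\Big)ds+O(\theta^2)=h+O(\theta^2).\tag{8}$$

### 2.2. The centrality equation

Let $X\succ0$, $Y=X^{1/2}$ and $W\in S^n$. Denote by $Z=Z_W(X)$ the unique solution of $YZ+ZY=2W$, and put $T=T_W(X)=YZ$. Equation (5) says that

$$Z_W(X)\succ0,\qquad S=\mu Z_W(X)^2.$$

We have $\operatorname{sym}T=W$. In an orthonormal eigenbasis of $Y$, with eigenvalues $\sigma_i$,

$$Z_{ij}=\frac{2W_{ij}}{\sigma_i+\sigma_j},\qquad (\operatorname{skew}T)_{ij}=\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}\,W_{ij}.\tag{9}$$

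The formula $Z=2\int_0^\infty e^{-tY}We^{-tY}dt$ gives

$$w_1Y^{-1}\preceq Z\preceq w_nY^{-1}.\tag{10}$$

In particular, $Z\succ0$ whenever $W\succ0$.

**Lemma 2.1.** *Let $X,S\succ0$ satisfy (5), and let $T=T_W(X)$ and $K=\operatorname{skew}T$. Then $T$ has positive eigenvalues, and $\lambda_j(XS)/\mu=s_j(T)^2$ for all $j$. Moreover,*

$$s_n(T)\ge w_1,\qquad \|T\|_F^2\le2\|W\|_F^2,\qquad \|T\|\le\sqrt{1+\|K\|^2}+\|W-I\|.$$

*If $W\succ0$, then also $\|T\|^2\ge w_1^2+\|K\|^2$.*

*Proof.* The matrix $T$ is similar to $Y^{1/2}ZY^{1/2}\succ0$, and $\mu TT^T=YSY$ is similar to $XS$. The first inequality follows from $\|Tx\|\ge x^TWx$ for unit vectors $x$. The second follows from (9), and the third from $\|I+K\|^2=1+\|K\|^2$. The last follows from $T^TT+TT^T=2(W^2+K^TK)$. □

### 2.3. Matrices with real eigenvalues

The next lemma is a finite-dimensional form of classical estimates for Volterra operators, and the determinant argument comes from that theory [2]. We include the proof because we need the constant $2/\pi$.

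**Lemma 2.2.** *Let $T$ be a real $n\times n$ matrix with real eigenvalues, $H=\operatorname{sym}T$ and $K=\operatorname{skew}T$.*

a) *If $H\preceq\nu I$, then $\displaystyle\|K\|\le\frac2\pi\sum_{j=1}^n\frac{\lambda_j(\nu I-H)}{2j-1}$.*

b) *For every $j$, $\displaystyle s_j(K)\le\|H\|\Big(\frac2\pi\log\frac nj+3\Big)$.*

*Proof.* After an orthogonal change of basis, $T$ is lower triangular. Then $K=\Sigma(H)$, where $\Sigma(M)_{ab}=\operatorname{sgn}(a-b)M_{ab}$.

Let $P$ be the orthogonal projection onto the span of $k$ leading eigenvectors of the Hermitian matrix $iK$. The matrix $\Gamma=-i\Sigma(P)$ is Hermitian, and

$$\sum_{l=1}^k\lambda_l(iK)=\operatorname{tr}(\Gamma H),\qquad \operatorname{tr}\Gamma=0,\qquad \|\Gamma\|_F\le\sqrt k.\tag{11}$$

We claim that, for $G=\Gamma$ and for $G=-\Gamma$,

$$\lambda_l(G)\le\frac{2k}{\pi(2l-k)}\qquad(l>k/2).\tag{12}$$

Take $t>0$ outside the spectrum of $G$, and let $M_s=tI-G+isP$ for $0\le s\le1$. Then

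$$\det M_s=\det(tI-G)\prod_{a=1}^k(1+is\beta_a),$$

where the real numbers $\beta_a$ are the eigenvalues of the compression of $(tI-G)^{-1}$ to the range of $P$. So the eigenvalues of $M_s$ are nonzero. Their imaginary parts are nonnegative because $P\succeq0$.

The sum $\varphi(s)$ of their arguments, taken in $[0,\pi]$, is therefore continuous. It follows that $\varphi(s)=\varphi(0)+\sum_a\arctan(s\beta_a)$. The matrix $M_1$ is triangular with diagonal entries $t+iP_{aa}$, so $\varphi(1)\le k/t$. Hence

$$\pi\,\#\{l:\lambda_l(G)>t\}=\varphi(0)\le\frac kt+\frac{k\pi}2.$$

If $\lambda_l(G)>0$, letting $t$ increase to $\lambda_l(G)$ proves (12). Otherwise (12) is trivial.

a) Take $k=1$. The spectrum of $iK$ is symmetric about $0$, so (11) and the trace inequality for Hermitian matrices give

$$\|K\|=\operatorname{tr}\big((-\Gamma)(\nu I-H)\big)\le\sum_j\lambda_j(-\Gamma)\,\lambda_j(\nu I-H).$$

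Now apply (12).

b) Take $k=\lceil j/2\rceil$, so that $s_j(K)=\lambda_k(iK)$. For each choice of $G$, the positive parts of the $k$ largest eigenvalues sum to at most $\sqrt k\,\|\Gamma\|_F\le k$. By (12), the positive parts of the others sum to at most $(k/\pi)\log(2n/k)$. Thus

$$k\,s_j(K)\le\|H\|\,\|\Gamma\|_1\le k\|H\|\Big(2+\frac2\pi\log\frac{4n}j\Big).$$

Since $(2/\pi)\log4<1$, the assertion follows. □

## 3. Drift of the weighted paths

Define

$$\Lambda_n^+(r)=\sup\frac{\lambda_1(XS)}\mu,\qquad \Lambda_n^-(r)=\inf\frac{\lambda_n(XS)}\mu,\qquad \mathcal D_n(r)=\sup\Big\|\frac{X^{1/2}SX^{1/2}}\mu-I\Big\|.$$

The extrema are taken over all problems of order $n$ satisfying (A1) and (A2), all $r$-centered starting points, all $\mu\in(0,1]$, and all solutions of (3)–(5) with the parameters (6). Thus $\mathcal D_n=\max\{\Lambda_n^+-1,\,1-\Lambda_n^-\}$. This section is devoted to the following result.

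**Theorem 3.1.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $0<r\le\pi^2/(2\log n)$, in the notation (7),*

$$\Lambda_n^+(r)=1+h^2+O(r+\theta^2+\theta h),\qquad \Lambda_n^-(r)=\cos^2\theta+O(r).$$

*Up to the stated errors, each value is attained in the limit $\mu\to0$ on a path with a strictly feasible starting point.*

**Corollary 3.1.** *In the same range of $n$ and $r$, the following hold.*

a) $\mathcal D_n(r)\asymp r+r^4\log^6n$.

b) *If $n\to\infty$ and $r\log^{3/2}n\to a\in[0,\infty]$, then*

$$\Lambda_n^+(r)\to1+\frac{a^4}{36\pi^6}.$$

*If $a$ is finite, then also $\Lambda_n^-(r)\to1$.*

### 3.1. The spectrum of the weight

We first bound all eigenvalues of $W$. The deformation in the proof is a square-root analogue of the one that relates the QR algorithm to the Toda flow [13].

**Proposition 3.1.** *If $(X^0,S^0)$ is $r$-centered and $\theta\le\pi$, then the eigenvalues of $W=\Phi(X^0,S^0)$ satisfy*

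$$\cos\theta_j-O(r)\le w_j\le e^{r/2}\qquad(1\le j\le n).$$

*In particular, $\|W-I\|=O(r+\theta^2)$.*

*Proof.* Put $Y=(X^0)^{1/2}$ and $M=YS^0Y$, so that $\|\log M\|\le r$. For $0\le t\le1$ let

$$Z_t=(Y^{-1}M^tY^{-1})^{1/2},\qquad T_t=YZ_t,\qquad Q_t=M^{-t/2}T_t.$$

Since $T_tT_t^T=M^t$, the matrix $Q_t$ is orthogonal. We have $Q_0=I$ and $W=\operatorname{sym}T_1$. In particular, $w_n\le\|T_1\|\le e^{r/2}$.

Differentiation gives

$$Z_t^{-1}\dot Z_t=T_t^{-1}\dot T_t=\tfrac12Q_t^T(\log M)Q_t+Q_t^T\dot Q_t.$$

The left side is similar to a symmetric matrix. The two terms on the right are its symmetric and skew parts. By Lemma 2.2b),

$$s_i(\dot Q_t)\le\theta_i+\tfrac32r.$$

Let the columns of the $n\times j$ matrix $V$ be orthonormal eigenvectors of $W$ for $w_1,\dots,w_j$. The curve $Q_tV/\sqrt j$ lies on the unit sphere of the Frobenius norm. Its speed is at most

$$\Big(\frac1j\sum_{i=1}^js_i(\dot Q_t)^2\Big)^{1/2}\le\theta_j+\frac32r+\frac r\pi\Big(\frac1j\sum_{i=1}^j\log^2\frac ji\Big)^{1/2}\le\theta_j+2r.$$

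Here we used Minkowski's inequality and $\int_0^1\log^2x\,dx=2$.

The angle between $V$ and $Q_1V$ is thus at most $\theta_j+2r$, so its cosine is at least $\cos\theta_j-2r$. Since $\|T_1-Q_1\|\le e^{r/2}-1$, we obtain

$$w_j\ge\frac1j\operatorname{tr}(V^TT_1V)\ge\cos\theta_j-2r-(e^{r/2}-1).\qquad\square$$

### 3.2. The extremal examples

The construction has three steps. We find a starting point for which the lower bounds of Proposition 3.1 are simultaneously sharp. We then find an end point at which the resulting weight produces a large skew part. Finally, we join the two by a semidefinite program.

Let $n\ge3$, $\ell=\lfloor(n-1)/2\rfloor$ and $p=n-2\ell$. Then $\ell\ge n/4$ and $p\in\{1,2\}$. We regard matrices of order $2\ell$ as $\ell\times\ell$ arrays of $2\times2$ blocks $E_{ab}$. Put

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Y_0=\operatorname{diag}(2,4,\dots,2^\ell)\otimes I_2,\qquad X_0=Y_0^2,$$

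and define two linear maps blockwise by

$$\mathcal S(E)_{ab}=\operatorname{sgn}(a-b)E_{ab},\qquad \mathcal K(E)_{ab}=\frac{2^a-2^b}{2^a+2^b}E_{ab}.$$

Each block diagonal of $E$ has norm at most $\|E\|$. On the diagonal $a-b=d\ne0$, the two coefficients differ by less than $2^{1-|d|}$. Therefore

$$\|\mathcal K(E)-\mathcal S(E)\|\le4\|E\|.\tag{13}$$

This comparison and the use of the Hilbert matrix below are standard devices in the study of triangular truncation; see [1, 6].

**Lemma 3.1.** *If $0<\theta\le\pi$, there is $S_0\succ0$ of order $2\ell$ such that $(X_0,S_0)$ is $r$-centered and the eigenvalues of $W_0=\Phi(X_0,S_0)$ satisfy*

$$w_j=\cos\theta_j+O(r)\qquad(1\le j\le2\ell).$$

*Proof.* Define symmetric matrices $H$ and $R$ with zero diagonal blocks by

$$H_{ab}=\frac r{2\pi}\,\frac J{a-b},\qquad R_{ab}=\frac{2H_{ab}}{2^a+2^b}\qquad(a\ne b).$$

Hilbert's inequality [5] states that the matrix with off-diagonal entries $1/(a-b)$ and zero diagonal has norm at most $\pi$. Hence $\|H\|\le r/2$.

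The matrix $A=Y_0R$ has real eigenvalues, symmetric part $H$ and skew part $K=\mathcal K(H)$. Moreover,

$$e^A=Y_0Z,\qquad Z=Y_0^{-1/2}\exp\big(Y_0^{1/2}RY_0^{1/2}\big)Y_0^{-1/2}\succ0.$$

Put $S_0=Z^2$, so that $W_0=\operatorname{sym}e^A$. The eigenvalues of $X_0S_0$ are the squared singular values of $e^A$. Since $\|e^{sA}\|\le e^{|s|\|H\|}$ for real $s$, the pair $(X_0,S_0)$ is $r$-centered.

We show next that

$$s_j(K)=\theta_j+O(r).\tag{14}$$

The upper bound is Lemma 2.2b). For the lower bound, note that $\mathcal S(H)=\frac r{2\pi}F\otimes J$, where $F$ has off-diagonal entries $1/|a-b|$ and zero diagonal.

The function $-\log(2-2\cos\phi)$ has Fourier series $\sum_{d\ne0}e^{id\phi}/|d|$. For a unit vector $x\in R^\ell$, Jensen's inequality therefore gives

$$x^TFx=-\frac1{2\pi}\int_0^{2\pi}\log(2-2\cos\phi)\,\Big|\sum_ax_ae^{ia\phi}\Big|^2d\phi\ \ge\ -\log(x^T\Delta x).$$

Here $\Delta$ is the tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Its $k$th smallest eigenvalue is $4\sin^2\frac{k\pi}{2\ell+2}\le(k\pi/\ell)^2$. By the minimax principle, $\lambda_k(F)\ge2\log\frac\ell{\pi k}$. Consequently

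$$s_j(F\otimes J)\ge\lambda_{\lceil j/2\rceil}(F)\ge2\log\frac nj-2\log(4\pi).$$

Together with (13), this proves (14).

Finally, $e^A-e^K=\int_0^1e^{(1-s)K}He^{sA}\,ds$ has norm $O(r)$, and $\operatorname{sym}e^K$ has the eigenvalues $\cos s_j(K)$. Since $\cos\theta_j$ increases with $j$, the assertion follows from (14) and Weyl's inequality. □

**Lemma 3.2.** *For the weight $W_0$ of Lemma 3.1, there is a matrix $X_*$ with $0\prec X_*\prec X_0$ and*

$$\|\operatorname{skew}T_{W_0}(X_*)\|\ge h-O(\theta).$$

*Proof.* Let $\Pi$ be the matrix all of whose blocks equal $J/(2\ell)$. Then $\|\Pi\|_1=1$, and $\Gamma=\mathcal S(\Pi)$ is symmetric.

The $\ell\times\ell$ matrix $(\operatorname{sgn}(a-b))$ has the eigenvectors $(z^a)_a$ with $z^\ell=-1$. The corresponding eigenvalues are $(z+1)/(z-1)$. Hence

$$\gamma_j:=\lambda_j(\Gamma)=\frac1{2\ell}\cot\frac{(2\lceil j/2\rceil-1)\pi}{2\ell}\qquad(1\le j\le2\ell).$$

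In particular,

$$\gamma_j=-\gamma_{2\ell+1-j}=\frac1{\pi j}+O\Big(\frac1{j^2}+\frac1\ell\Big)\quad(j\le\ell),\qquad \sum_j|\gamma_j|=O(L).$$

Choose an orthogonal matrix $Q$ so that $E=I-Q^TW_0Q$ and $\Gamma$ have common eigenvectors, with their eigenvalues in the same order. By Lemma 3.1,

$$E\bullet\Gamma=\sum_{j=1}^{2\ell}(1-w_j)\gamma_j=\sum_{j=1}^{2\ell}(1-\cos\theta_j)\gamma_j+O(rL).$$

For $j>\ell$ we have $1-\cos\theta_j=O(r)$. These indices contribute $O(rL)=O(\theta)$, both here and in (8). For $j\le\ell$, replacing $\gamma_j$ by $1/(\pi j)$ changes the sum by $O(\theta^2)$. Thus $E\bullet\Gamma=h+O(\theta)$.

Put $X_*=\eta\,QX_0Q^T$, with $\eta>0$ so small that $X_*\prec X_0$. By (9),

$$Q^T\big(\operatorname{skew}T_{W_0}(X_*)\big)Q=-\mathcal K(E).$$

Since $\|\Pi\|_1=1$, inequality (13) gives

$$\|\mathcal K(E)\|\ge\mathcal S(E)\bullet\Pi-4\|E\|=E\bullet\Gamma-4\|E\|.$$

It remains to note that $\|E\|=O(r+\theta^2)=O(\theta)$. □

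**Lemma 3.3.** *Let $S_0$ and $W_0$ be as in Lemma 3.1, and let $X_*$ be any matrix with $0\prec X_*\prec X_0$. There is a problem of order $n$ satisfying (A1) and (A2), with a strictly feasible $r$-centered starting point, for which the following hold.*

a) *If $W_0\succ0$, then an analytic arc of solutions of (3)–(5) joins the starting point to an optimal solution. At the optimal end, $\mu\to0$ and*

$$X^{1/2}S^{1/2}/\sqrt\mu\to\operatorname{diag}\big(T_{W_0}(X_*),I_p\big).$$

b) *If $X_*$ is a multiple of $I$ and $W_0$ has a negative eigenvalue, then (3)–(5) has no solution for any sufficiently small $\mu>0$.*

*Proof.* Put $P=X_0-X_*\succ0$, $\beta=P\bullet S_0+p$ and

$$X[t]=\operatorname{diag}(X_*+tP,\ tI_p),\qquad C=\operatorname{diag}\big(0,\ (\beta/p)I_p\big).$$

Let $A^1,\dots,A^m$ be a basis of the orthogonal complement of $\operatorname{diag}(P,I_p)$ in $S^n$, and let $b_i=A^i\bullet X[0]$. The primal feasible set is $\{X[t]:t\ge0\}$. The dual equation is solvable for $y$ exactly when $\operatorname{diag}(P,I_p)\bullet S=\beta$.

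The triple $(X[0],0,C)$ satisfies (A2). The matrices $X^0=X[1]$ and $S^0=\operatorname{diag}(S_0,I_p)$ give a strictly feasible $r$-centered starting point. Its weight is $W=\operatorname{diag}(W_0,I_p)$.

Write $Z_t=Z_{W_0}(X_*+tP)$. By Section 2.2, the solutions of (3)–(5) with $\mu>0$ correspond to those $t>0$ for which $Z_t\succ0$. They are

$$X=X[t],\qquad S=\mu\operatorname{diag}(Z_t^2,\ t^{-1}I_p),\qquad \mu=\frac{\beta}{P\bullet Z_t^2+p/t}.$$

By (9) and $X_*+tP\succeq X_*$, the matrices $Z_t$ are bounded for $t\ge0$. Hence $\mu\to0$ if and only if $t\to0$.

In case a), $Z_t\succ0$ for all $t\ge0$ by (10), and the required arc is given by $0<t\le1$. In case b), $Z_0$ is a positive multiple of $W_0$. So $Z_t$ has a negative eigenvalue for all small $t$. □

### 3.3. Proof of the main result

*Proof of Theorem 3.1.* The hypothesis on $r$ means that $\theta\le\pi/2$.

Consider any solution of (3)–(5), and write $T_W(X)=W+K$. Apply Lemma 2.2a) with $\nu=e^{r/2}$. By Proposition 3.1, the relation $2/(2j-1)=1/j+O(j^{-2})$, and (8),

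$$\|K\|\le\frac2\pi\sum_{j=1}^n\frac{1-\cos\theta_j+O(r)}{2j-1}=h+O(\theta).$$

Put $\varepsilon=\|W-I\|=O(r+\theta^2)$, and note that $\varepsilon=O(\theta)$. Lemma 2.1 gives

$$\frac{\lambda_1(XS)}\mu\le1+\|K\|^2+2\varepsilon(1+\|K\|)+\varepsilon^2\le1+h^2+O(r+\theta^2+\theta h).$$

Since $w_1\ge\cos\theta-O(r)$, it also gives $\lambda_n(XS)/\mu\ge\cos^2\theta-O(r)$.

For the opposite inequalities, take $W_0$ from Lemma 3.1. Its least eigenvalue is $w_1=\cos\theta+O(r)$, and $r=O(1/L)$. So there is an absolute constant $c_0$ such that $W_0\succ0$ whenever $\theta\le\pi/2-c_0/L$. Assume first that $\theta$ lies in this range.

Apply Lemma 3.3a) with the matrix $X_*$ of Lemma 3.2. By the last inequality of Lemma 2.1, the limit of $\lambda_1(XS)/\mu$ is at least

$$w_1^2+\|\operatorname{skew}T_{W_0}(X_*)\|^2\ge1+h^2-O(r+\theta^2+\theta h).$$

Next apply Lemma 3.3a) with $X_*=I$. Then $T_{W_0}(X_*)=W_0$, so the limit of $\lambda_n(XS)/\mu$ is at most $w_1^2=\cos^2\theta+O(r)$.

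If $\pi/2-c_0/L<\theta\le\pi/2$, use the examples for the smaller radius corresponding to $\theta'=\pi/2-c_0/L$. Choose $n_0$ so that $\theta'\ge1$. Passing from $\theta$ to $\theta'$ changes $h$ by $O(1)=O(\theta)$ and $\cos\theta$ by $O(1/L)=O(r)$. Both changes are absorbed by the error terms. □

*Proof of Corollary 3.1.* a) Put $u=rL^2$. Then

$$\theta^2\asymp ru,\qquad \theta h\asymp ru^2,\qquad h^2\asymp ru^3.$$

Theorem 3.1 gives $\mathcal D_n(r)=O(r+ru^3)$. It also gives $\mathcal D_n(r)\ge h^2/2$ once $u$ exceeds an absolute constant. For all $u$, the starting point $X^0=I$, $S^0=e^rI$ shows that $\mathcal D_n(r)\ge r$.

b) If $a<\infty$, then $\theta\to0$ and

$$h=(1+o(1))\frac{r^2L^3}{6\pi^3}\to\frac{a^2}{6\pi^3}.$$

If $a=\infty$, then $h\to\infty$. In both cases the assertion follows from Theorem 3.1. □

**Remark 3.1.** The drift is not removed by normalizing with $X\bullet S/n$ in place of $\mu$. Proposition 3.1 gives $|w_j-1|=O\big(r+r^2\log^2(n/j)\big)$, and hence $\|W-I\|_F=O(r\sqrt n)$. By (9), the same bound holds for $T_W(X)-I$. Therefore $X\bullet S/n=\mu(1+O(r))$ at every solution.

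## 4. Existence and analyticity at the boundary point

We now determine the order of the largest radius for which the existence and analyticity statements of [14] hold for $\Phi$. Part a) also shows that, for finite $a$ and large $n$, the drift in Corollary 3.1b) takes place on unique analytic paths.

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ and $n_1$ with the following properties.*

a) *Assume (A1) and (A2), and let the starting point be $r$-centered with $r\le c_1/\log n$. Then (3)–(5) has a unique solution for every $\mu\in(0,1]$. This solution extends to an analytic function of $\sqrt\mu$ on $[0,1]$, whose value at $0$ is optimal.*

b) *Let $n\ge n_1$ and $r\log n\ge\pi^2/2+c_2/\log n$. Then there is a problem of order $n$ satisfying (A1) and (A2), with a strictly feasible $r$-centered starting point, such that (3)–(5) has no solution for any sufficiently small $\mu>0$.*

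In part b) the weight (6) is indefinite. By Proposition 3.1, this cannot happen for large $n$ if $r\log n$ stays below $\pi^2/2$ by a fixed amount.

### 4.1. Nonsingularity of the derivative

We need a substitute for [14, Lemma 3.5] whose hypothesis involves the spectral norm. We do not optimize its constants. Put $G_W(X)=Z_W(X)^2$.

**Lemma 4.1.** *If $\|W-I\|\le1/5$, then for all $X\succ0$ and $H\in S^n$,*

$$-H\bullet G_W'(X)[H]\ge\tfrac1{25}\operatorname{tr}(X^{-1}HX^{-1}H).\tag{15}$$

*Proof.* Let $Y,Z,T$ be as in Section 2.2. Let $D$ and $-E$ be the derivatives of $Y$ and $Z$ in the direction $H$. Then

$$H=YD+DY,\qquad -G_W'(X)[H]=ZE+EZ,\qquad DZ+ZD=YE+EY.$$

Thus $P_1=DZ$ and $P_2=YE$ have the same symmetric part. Denote their skew parts by $K_1$ and $K_2$. Using $YZ=2W-ZY$, the left side $q$ of (15) becomes

$$q=2\operatorname{tr}(DYEZ)+2\operatorname{tr}(DYZE)=4\big(K_1\bullet K_2+\operatorname{tr}(WDE)\big).\tag{16}$$

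Put

$$\hat D=Y^{-1/2}DY^{-1/2},\quad V=Y^{1/2}ZY^{1/2},\quad d=\|\hat D\|_F,\quad k=\|K_1\|_F,\quad u=\sqrt{d^2+k^2}.$$

By (10), $\|V-I\|\le1/5$. By Lemma 2.1, $\|T^{-1}\|\le5/4$. We make four estimates.

First,

$$\|P_1\|_F^2=\operatorname{tr}(P_1^2)+2k^2=\operatorname{tr}(\hat DV\hat DV)+2k^2\le2u^2.$$

Second, the skew matrix $\Omega=P_1-P_2=K_1-K_2$ satisfies

$$Y\Omega+\Omega Y=\Omega Y-Y\Omega^T=DZY-YZD=Y^{1/2}(\hat DV-V\hat D)Y^{1/2}.$$

Since $\sqrt{\sigma_i\sigma_j}/(\sigma_i+\sigma_j)\le1/2$, this gives $\|\Omega\|_F\le\frac12\|\hat DV-V\hat D\|_F\le d/5$. Hence

$$K_1\bullet K_2\ge k^2-u^2/10,\qquad \|P_2\|_F\le(\sqrt2+\tfrac15)u.$$

Third, let $U\in S^n$ solve $YU+UY=D$. By (10),

$$\begin{aligned}\operatorname{tr}(DE)&=U\bullet(ZD+DZ)=2\operatorname{tr}(WU^2)+2\operatorname{tr}(ZUYU)\\&\ge\tfrac45\big(2\operatorname{tr}U^2+2\operatorname{tr}(Y^{-1}UYU)\big)=\tfrac45d^2.\end{aligned}$$

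Fourth, $DE=P_1T^{-1}P_2$, so

$$|\operatorname{tr}((W-I)DE)|\le\tfrac14\sqrt2\,(\sqrt2+\tfrac15)u^2\le\tfrac{23}{40}u^2.$$

Substitution in (16) gives $q\ge4\big(\frac45-\frac1{10}-\frac{23}{40}\big)u^2=u^2/2$. On the other hand, $Y^{-1}HY^{-1}=2\operatorname{sym}(P_1T^{-1})$ has squared Frobenius norm at most $25u^2/2$. This proves (15). □

### 4.2. Proof of Theorem 4.1

a) By Proposition 3.1, we can choose $c_1$ so that $\|W-I\|\le1/5$. The rest of the argument follows the rescaling and implicit function method of [7, 12, 14].

Let $\mathcal L=\{H\in S^n:A^i\bullet H=0\text{ for all }i\}$, and put

$$\bar X=(1-\mu)X^*+\mu X^0,\qquad \bar S=(1-\mu)S^*+\mu S^0.$$

The system (3)–(5) is equivalent to

$$X\succ0,\qquad X-\bar X\in\mathcal L,\qquad S=\mu G_W(X),\qquad S-\bar S\in\mathcal L^\perp.$$

By (A1), $y$ is then an affine function of $S$ and $\mu$.

*Uniqueness.* Two solutions with the same $\mu$ satisfy $(X-X')\bullet(G_W(X)-G_W(X'))=0$. Integrating (15) along the segment between them gives $X=X'$. By (15) and the implicit function theorem, every solution extends analytically to nearby values of $\mu$.

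*Existence.* The map $\Phi$ commutes with orthogonal changes of basis. We may therefore assume that $X^*=\operatorname{diag}(X_B^*,0)$ and $S^*=\operatorname{diag}(0,S_N^*)$, with $X_B^*,S_N^*\succ0$. The subscript $V$ denotes the off-diagonal block.

Put $\rho=\sqrt\mu$, $R_\rho=\operatorname{diag}(I,\rho I)$ and

$$\tilde X=R_\rho^{-1}XR_\rho^{-1},\qquad \tilde S=\rho^{-2}R_\rho SR_\rho.$$

Define $\hat X(\rho)$ and $\hat S(\rho)$ from $\bar X$ and $\bar S$ in the same way. These two matrices are polynomials in $\rho$, with

$$\hat X(0)=\operatorname{diag}(X_B^*,X_N^0),\qquad \hat S(0)=\operatorname{diag}(S_B^0,S_N^*).$$

They are therefore positive definite on all of $[0,1]$. From $(X-\bar X)\bullet(S-\bar S)=0$ and Lemma 2.1,

$$\tilde X\bullet\hat S+\hat X\bullet\tilde S\le2\|W\|_F^2+\hat X\bullet\hat S,\qquad \lambda_n(\tilde X\tilde S)\ge(4/5)^2.$$

Hence $\tilde X$ and $\tilde S$ lie in a compact set of positive definite matrices that does not depend on $\rho$. The set of $\mu\in(0,1]$ for which a solution exists is thus closed in $(0,1]$. It is also open and contains $1$, so it equals $(0,1]$.

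*The rescaled centrality map.* Choose $\rho_k\downarrow0$ with $\tilde X(\rho_k)\to\tilde X^*\succ0$. We claim that

$$\tilde G(\tilde X,\rho)=R_\rho\,G_W(R_\rho\tilde XR_\rho)\,R_\rho$$

extends analytically to a neighborhood of $(\tilde X^*,0)$. Write

$$Y=\begin{pmatrix}Y_1&\rho Y_2\\\rho Y_2^T&\rho Y_3\end{pmatrix},\qquad Z=\begin{pmatrix}Z_1&Z_2\\Z_2^T&Z_3/\rho\end{pmatrix},$$

with symmetric diagonal blocks. The equation $Y^2=R_\rho\tilde XR_\rho$ becomes

$$Y_1^2+\rho^2Y_2Y_2^T=\tilde X_B,\qquad Y_1Y_2+\rho Y_2Y_3=\tilde X_V,\qquad Y_2^TY_2+Y_3^2=\tilde X_N.$$

At $(\tilde X^*,0)$ it has a solution with $Y_1,Y_3\succ0$. The Jacobian there is block triangular and invertible. So $Y_1,Y_2,Y_3$ are locally analytic in $(\tilde X,\rho)$, and $Y\succ0$ for small $\rho>0$.

The equation $YZ+ZY=2W$ is a linear system for $Z_1,Z_2,Z_3$ with analytic coefficients. At $\rho=0$ it reads

$$Y_1Z_1+Z_1Y_1=2W_B,\qquad Y_3Z_3+Z_3Y_3=2W_N,\qquad Y_1Z_2+Y_2Z_3=2W_V,$$

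and this system is nonsingular. Hence $R_\rho Z$ is analytic, and so is $\tilde G=(R_\rho Z)(R_\rho Z)^T$.

For $\rho>0$, inequality (15) holds with $\tilde G(\cdot,\rho)$ and $\tilde X$ in place of $G_W$ and $X$. By continuity it also holds at $(\tilde X^*,0)$.

*Analyticity at $\rho=0$.* Choose a basis $(H_i)$ of $\mathcal L$ adapted to the subspaces

$$\mathcal L_0=\{H\in\mathcal L:H_V=0,\ H_N=0\}\ \subseteq\ \mathcal L_1=\{H\in\mathcal L:H_N=0\}\ \subseteq\ \mathcal L_2=\mathcal L.$$

Put $H_i(\rho)=\rho^{\,l}R_\rho^{-1}H_iR_\rho^{-1}$, where $l$ is the least index with $H_i\in\mathcal L_l$. These matrices are polynomials in $\rho$, and they remain linearly independent at $\rho=0$. The system takes the form

$$\tilde X=\hat X(\rho)+\sum_i\xi_iH_i(\rho),\qquad H_i(\rho)\bullet\big(\tilde G(\tilde X,\rho)-\hat S(\rho)\big)=0\quad\text{for all }i.$$

The coordinates $\xi(\rho_k)$ converge to a solution $\xi^*$ at $\rho=0$. By (15), the Jacobian with respect to $\xi$ at this point has negative definite symmetric part.

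The implicit function theorem gives an analytic solution near $\rho=0$. By uniqueness, it agrees with the path for small $\rho>0$. Thus $X$, $y$ and $S$ are analytic in $\rho$ at $0$. Their values there are feasible and satisfy $X\bullet S=0$, so they are optimal.

b) It suffices to treat $rL=\pi^2/2+c_2/L$. Choose $n_1$, depending on $c_2$, so that $\theta=\pi/2+c_2/(\pi L)\le\pi$ for $n\ge n_1$. The weight $W_0$ of Lemma 3.1 then satisfies

$$w_1=\cos\theta+O(r)\le-\frac{2c_2}{\pi^2L}+O\Big(\frac1L\Big).$$

The implied constant does not depend on $c_2$, so $w_1<0$ if $c_2$ is large enough. Now apply Lemma 3.3b) with $X_*=I$. □

## 5. Conclusion

The two paths of [14] have the same asymptotic form for each fixed problem, but they differ as the dimension grows. The Cholesky path preserves the spectrum of $XS/\mu$. For large $n$ and $r\log n\le\pi^2/2$, the square-root path can enlarge an initial deviation $r$ to order $r+r^4\log^6n$, and no further. Under (A1) and (A2), its existence and analyticity extend from starting radii of order $n^{-1/2}$ to radii of order $1/\log n$, and this order is optimal.

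These are asymptotic worst-case statements about exact paths, and they do not give iteration bounds for an algorithm. The constant $1/(36\pi^6)$ is small, and the extremal matrices $X^0$ have condition numbers exponential in $n$. We have not determined the best constant $c_1$ in Theorem 4.1.
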